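# SETH-Tight Exponents for Approximating Maxmin Strategies in Imperfect Recall Games without Absentmindedness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect Recall, Maxmin Strategies, Exponential-Time Algorithms.

**Abstract:** Consider a two-player zero-sum extensive-form game without absentmindedness, with $N$ leaves and utilities in $[0,1]$, in which a behavioral strategy of the maximizer has $m$ free parameters. The branch-and-bound method of Bošanský, Čermák, Horák and Pěchouček finds an $\varepsilon$-maxmin strategy in $(S_1/\varepsilon)^{O(S_1)}$ iterations, where $S_1>m$. We give a deterministic algorithm that needs at most $\varepsilon^{-1}(C\sqrt{\log N}/\varepsilon)^{m/2}$ best responses, for an absolute constant $C$ and at any depth of the game. If the opponent has perfect or A-loss recall, this also bounds the running time up to a polynomial factor. Under the Strong Exponential Time Hypothesis (SETH), neither the exponent $m/4$ of $\log N$ nor the exponent $m/2$ of $1/\varepsilon$ can be reduced by a constant factor.

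## 1 INTRODUCTION

Imperfect recall arises when a large extensive-form game (EFG) is compressed by merging decision points, and when one player represents a team whose members cannot communicate. Behavioral strategies in such games are compact, but they need not form an equilibrium (Wichardt, 2008). A *maxmin strategy*, which has the best guarantee against all responses, always exists. It is NP-hard to compute and may be irrational (Koller and Megiddo, 1992). The natural question is therefore how much exponential time an additive approximation requires.

Bošanský et al. (2017) gave an approximation algorithm for games without absentmindedness. For utilities in $[0,1]$, their main bound (Theorem 3) on the number of branch-and-bound iterations is
$$O\big(3^{4S_1(\log_{10}S_1+1)}(2\varepsilon)^{-5S_1}\big).$$
Here $S_1$ is the number of information sets of player 1 times their largest number of actions. Up to a factor $2^{O(S_1)}$, this is about $(S_1^{1.91}/\varepsilon^5)^{S_1}$. Čermák et al. (2018) improved the practical performance by incremental strategy generation. A better worst-case bound follows from rounding: if a strategy has $m$ free parameters and a play involves at most $d$ of them, a uniform grid with $O(d/\varepsilon)^m$ points suffices. Rounding also places the problem in $\Sigma_2^P$, for which it is complete (Carminati et al., 2026). In deep games these bounds are all $2^{\Omega(m\log m)}$, even for fixed $\varepsilon$.

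Other approaches address different regimes or solution concepts. The connection with polynomial optimization (Gimbert et al., 2020) leads to algorithms polynomial in $\log(1/\varepsilon)$, at the price of an exponential whose base grows polynomially with the game (see Tewolde et al., 2024, Proposition 9, for equilibria). Sum-of-squares hierarchies are exact at an explicit level in one-player games without absentmindedness (Zheng et al., 2026). Belief representations give fast parameterized algorithms for *mixed* strategies (Carminati et al., 2026). On the negative side, the usual encoding of satisfiability excludes time $2^{o(m)}$ under the Exponential Time Hypothesis. To our knowledge, the gap between $2^{\Omega(m)}$ and $2^{O(m\log m)}$ has remained open.

### 1.1 Our Contribution

We close this gap, assuming SETH, for zero-sum games without absentmindedness. Utilities lie in $[0,1]$ and $N$ is the number of leaves.

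First, we compute an $\varepsilon$-maxmin strategy deterministically with at most
$$\varepsilon^{-1}\big(C\sqrt L/\varepsilon\big)^{m/2},\qquad L=\min\{d,\lceil\log N\rceil\},$$
best responses (Theorem 1). For fixed $\varepsilon$ this is at most $2^{\frac14m\log\log N+O(m)}$. As in the work of Bošanský et al., the cost of handling the opponent depends on her recall. A best response takes polynomial time under perfect or A-loss recall and may take exponential time otherwise.

Second, we show that under SETH the exponent $m/2$ cannot be replaced by $(1/2-\gamma)m$ for any $\gamma>0$ (Theorem 2). This holds for $\varepsilon=1/100$ and for inverse polylogarithmic $\varepsilon$, even if the opponent moves only once. In particular, SETH excludes time $2^{O(m)}$ times a polynomial already at constant accuracy.

Sections 3–5 give the constructions and statements. Complete proofs are in the appendix.

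## 2 TECHNICAL PRELIMINARIES

A game $G$ is a finite tree with $N$ leaves, whose inner nodes belong to player 1, player 2, or chance. At leaf $z$, player 1 receives $u(z)\in[0,1]$ from player 2. For another utility range, divide $\varepsilon$ by its length. All data are rational and $|G|$ is the bit size of the game. We write $\log$ for $\log_2$ and assume without loss of generality that $1/\varepsilon\ge2$ is an integer.

The nodes of each player are partitioned into information sets. Those of player 1 form $\mathcal I_1$, and $\mathcal A(I)$ is the set of actions at $I$. A behavioral strategy assigns a distribution over actions to each information set. For player 1 it has
$$m=\sum_{I\in\mathcal I_1}(|\mathcal A(I)|-1)<S_1$$
free parameters, and we assume $m\ge1$.

### 2.1 Types of Recall

Throughout, $G$ has no *absentmindedness*: no play visits an information set twice. Expected utility is then affine in the distribution used at each information set, so player 2 has a pure best response to every strategy.

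Player 2 has *A-loss recall* (Kaneko and Kline, 1995) if any two nodes in one of her information sets either have the same sequence of her actions, or follow different actions at some common information set of hers. This includes perfect recall. Her best response can then be found in polynomial time in the coarsest perfect recall refinement (Bošanský et al., 2017, Lemma 2).

### 2.2 Binary Form

Treat nodes with one action as chance nodes. At every node of any other $I\in\mathcal I_1$, replace the choice of an action by the same balanced binary tree with $|\mathcal A(I)|$ leaves. The copies of each inner node of this tree form a new information set. This preserves $N$, $m$, the information of player 2, and the absence of absentmindedness. Strategies translate in both directions with the same outcomes.

We may thus assume that player 1 has information sets $I_1,\dots,I_m$ with actions $0$ and $1$. A strategy is a point $x\in[0,1]^m$, where $x_i$ is the probability of action 1 at $I_i$. Let $d\le m$ be the largest number of these sets on one play, and let $L=\min\{d,\lceil\log N\rceil\}$.

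For a pure strategy $\pi$ of player 2, let $p_{x,\pi}$ be the distribution of the leaf, $u(x,\pi)$ the expected utility, and $\rho_i(x,\pi)$ the probability of visiting $I_i$. Put
$$f(x)=\min_\pi u(x,\pi),\qquad f^*=\max_x f(x).$$
A strategy is *$\varepsilon$-maxmin* if $f(x)\ge f^*-\varepsilon$. For at least one of the $2^m$ ways of labeling the actions by 0 and 1, some maxmin strategy lies in $[0,\frac12]^m$.

## 3 COVERING THE STRATEGIES BY BOXES

We cover $[0,\frac12]^m$ by $O(K)^m$ boxes, where
$$K=\big\lceil 64\,(L/\varepsilon^2)^{1/4}\big\rceil .$$
The boxes are too large for $f$ to be nearly constant on them. They are only required to be small enough for the search in Section 4.

### 3.1 Weights of Information Sets

A play can be much longer than $\log N$, but the entropy of its leaf is at most $\log N$. Most decisions on a long, likely play are therefore almost deterministic. Such decisions need a fine mesh, but only over a short range. We record the required scale by an integer weight.

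If $L=d$, let $\mathcal W$ contain only the all-ones vector. Otherwise let $t=\lfloor m/L\rfloor\ge1$, and let $\mathcal W$ consist of all vectors $w_i=s_i(1+c_i)$ obtained as follows:

- Choose $t$ leaves with repetition, and let $c_i$ count those whose path visits $I_i$.
- Choose positive integers $s_1,\dots,s_m$ with sum at most $5m$.

There are at most $N^t\binom{5m}{m}\le64^m$ choices.

**Lemma 1.** *For every $x^*\in[0,\frac12]^m$ there is $w\in\mathcal W$ such that $\sum_iw_ix_i^*\le4m$ and $\sum_i\rho_i(x^*,\pi)/w_i\le2L$ for every $\pi$.*

The proof obtains ideal weights from a logarithmic objective, as in proportional fairness (Kelly, 1997), and then approximates them by sampling $t$ plays.

### 3.2 The Boxes and Their Theoretical Analysis

For $w\in\mathcal W$ and positive integers $k_1,\dots,k_m$ with sum at most $2Km$, put
$$a_i=\frac{(k_i-1)^4}{K^4w_i},\qquad b_i=\min\Big\{\frac12,\frac{k_i^4}{K^4w_i}\Big\}.$$
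Let $\mathcal Q$ be the family of all nonempty boxes $\prod_i[a_i,b_i]$ of this form. It can be listed by going through at most $64^m\binom{2Km}{m}\le(350K)^m$ choices. Below, $\mathrm{KL}$ is relative entropy in natural units and $(s)_+=\max\{s,0\}$.

**Proposition 1.** *Every $x^*\in[0,\frac12]^m$ lies in a box $Q\in\mathcal Q$ such that, for every $\pi$,*
$$\sum_i(b_i-a_i)^2/b_i\le 40m/K^2,\tag{1}$$
$$\mathrm{KL}(p_{x^*,\pi}\,\|\,p_{b,\pi})\le144L/K^2,\tag{2}$$
$$\sum_i\rho_i(x^*,\pi)\,(b_i-16x_i^*)_+\le1.\tag{3}$$

We say that such a box *fits* $x^*$.

## 4 BRANCH-AND-RECOMBINE ALGORITHM

We first explain the choice of $K$ informally. Suppose we could sample plays of an unknown maxmin strategy $x^*$. A gradient-like step along each sampled play would move the current strategy toward $x^*$, despite nonconcavity. In a fitting box, about $m/(\varepsilon^2K^2)$ steps would suffice. We can instead sample plays of the known corner $b$. By (2), the total relative entropy between the two experiments is about $mL/(\varepsilon^2K^4)=O(m)$, which suggests a success probability of $2^{-O(m)}$. The algorithm makes this deterministic by following all plays with weights and compressing the resulting population.

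The overall plan of a cover followed by local search comes from satisfiability algorithms (Schöning, 1999; Dantsin et al., 2002). Updates along single plays are used in Monte Carlo regret minimization (Lanctot et al., 2009). The compression is Carathéodory recombination (Litterer and Lyons, 2012).

Set
$$\eta=\frac{\varepsilon}{160},\qquad \kappa=\frac{\varepsilon^2K^2}{10^5},\qquad T=\Big\lceil\frac{m+1}{\kappa}\Big\rceil,\qquad M=\binom{3m}{m}\le 8^m.$$

**Branching.** Given $x$ and $\pi$, let $V(h)$ be the expected utility when play starts at node $h$ and follows $(x,\pi)$. If the path to leaf $z$ visits $I_i$ at node $h$, with children $h0$ and $h1$, put
$$g_i(z)=(1-\varepsilon V(h))\,(V(h1)-V(h0)).$$
Otherwise put $g_i(z)=0$. The node $h$ is unique because there is no absentmindedness, and $|g_i(z)|\le1$.

For $x\in Q$, define the successor $x^z\in Q$ coordinatewise. Clip $x_i+\eta b_ig_i(z)$ to $[a_i,b_i]$, then round it to the nearest point $a_i+j(b_i-a_i)/T$ with $j\in\{0,\dots,T\}$.

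**Recombination.** There are $M$ monomials of degree at most $2m$ in $m$ variables. Given a finitely supported measure, consider all nonnegative weightings of its support that give each monomial the same integral. They form a nonempty polytope defined by $M$ equations. `Recombine` returns a vertex of this polytope. A vertex has at most $M$ positive weights, and linear programming finds one in time polynomial in the size of the system.

**Algorithm 1**

```
1  for each labeling of the actions by 0 and 1, and each box Q in 𝒬:
2      μ ← unit mass at the corner b of Q
3      repeat T times:
4          μ' ← 0
5          for each x in the support of μ:
6              π ← a pure best response to x; record x and f(x)
7              for each leaf z: add mass μ(x)·p_{b,π}(z) to μ' at x^z
8          μ ← Recombine(μ')
9          round every weight of μ up to a multiple of 1/(MT)
10 return the recorded strategy with the largest value of f
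```

### 4.1 Theoretical Properties of the Algorithm

The first step is a variant of the performance difference identity of Kakade and Langford (2002). The factor $1-\varepsilon V(h)$ produces an additional quadratic term, which will pay for the length of the step.

**Lemma 2.** *Let $x,x^*\in[0,1]^m$, define $g$ from $(x,\pi)$, and draw $z$ from $p_{x^*,\pi}$. Then*
$$\mathbb E\sum_i g_i(z)(x_i^*-x_i)\ \ge\ u(x^*,\pi)-u(x,\pi)-\frac\varepsilon2+\frac\varepsilon2\,\mathbb E\sum_ix_i^*(1-x_i^*)g_i(z)^2 .$$

For a box $Q$ that fits $x^*$, define
$$\|y\|^2=\sum_i\frac{y_i^2}{b_i},\qquad B=\frac{80m}{K^2},\qquad \Phi(x)=\Big(1-\frac{\|x-x^*\|^2}{B}\Big)^m .$$
By (1), $2^{-m}\le\Phi\le1$ on $Q$. The algorithm does not know $\Phi$. However, $\Phi$ is a polynomial of degree $2m$, so recombination preserves its integral.

**Proposition 2.** *Let $x^*\in[0,\frac12]^m$ be a maxmin strategy and let $Q$ fit $x^*$. If $x\in Q$ is not $\varepsilon$-maxmin and $\pi$ is a best response to $x$, then*
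$$\sum_zp_{b,\pi}(z)\,\Phi(x^z)\ge e^{\kappa}\,\Phi(x).$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. In every two-player zero-sum EFG without absentmindedness and with utilities in $[0,1]$, Algorithm 1 returns an $\varepsilon$-maxmin strategy after at most*
$$\varepsilon^{-1}\big(C\sqrt L/\varepsilon\big)^{m/2}$$
*best response computations. Its remaining work is at most this quantity times $\mathrm{poly}(|G|,\log(1/\varepsilon))$ bit operations. If player 2 has A-loss recall, the latter bound holds for the entire running time.*

The proof shows that the integral of $\Phi$ cannot grow by the factor $e^\kappa$ in all $T$ rounds.

## 5 LOWER BOUND

SETH (Impagliazzo and Paturi, 2001) asserts that there is no $\gamma>0$ such that, for every $k$, $k$-SAT on $\nu$ variables can be decided in time $O(2^{(1-\gamma)\nu})$. All algorithms in this section are deterministic.

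**Theorem 2.** *Fix $\gamma\in(0,\frac12)$ and an integer $\alpha\ge0$. Consider games without absentmindedness, with utilities in $[0,1]$, in which player 2 moves only at the root. Suppose that an $\varepsilon$-maxmin strategy for $\varepsilon=\frac1{100}\lceil\log N\rceil^{-\alpha}$ can be computed in these games in time*
$$\big(\sqrt{\log N}/\varepsilon\big)^{(1/2-\gamma)m}\,|G|^{O(1)}.$$
*Then $k$-SAT can be decided in time $O(2^{(1-\gamma)\nu})$ for every $k$, and so SETH fails.*

Like other slightly superexponential lower bounds (Lokshtanov et al., 2018), the reduction packs many Boolean variables into each parameter. A block of variables is stored as a codeword of probabilities. The opponent names a location that violates a clause, and the play provides a noisy estimate of the squared distance between the strategy and that location.

**Corollary 1.** *Assume SETH. If $\varepsilon$-maxmin strategies in these games can be computed for all $\varepsilon$ in time $2^{O(m)}(\log N)^{\lambda m}\varepsilon^{-\lambda' m}(|G|/\varepsilon)^{O(1)}$, then $\lambda\ge\frac14$ and $\lambda'\ge\frac12$.*

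Indeed, Theorem 2 forces $\lambda+\alpha\lambda'\ge\frac14+\frac\alpha2$ for every $\alpha$. Take $\alpha=0$ and $\alpha\to\infty$.

## 6 CONCLUSIONS

In games without absentmindedness and with an A-loss recall opponent, each free parameter of the maximizer costs a factor $O((\log N)^{1/4}\varepsilon^{-1/2})$. Under SETH, both exponents are optimal.

These are worst-case results. Our constants are large, the population may take $2^{O(m)}$ space, and we make no claim of a practical advantage over branch and bound. The lower bound concerns constant and inverse polylogarithmic accuracy. For extremely small $\varepsilon$, algebraic methods are preferable.

## APPENDIX

We begin with an entropy bound. For $x^*\in[0,\frac12]^m$ and every $\pi$,
$$\sum_i\rho_i(x^*,\pi)\,x_i^*\le L/2.\tag{4}$$
The sum is at most $d/2$ because $\sum_i\rho_i\le d$. The binary entropy satisfies $H(s)\ge2s$ on $[0,\frac12]$, and the chain rule for the entropy of the leaf gives $\sum_i\rho_iH(x_i^*)\le\log N$. Hence the sum is also at most $\frac12\log N$.

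### Proof of Lemma 1

If $L=d$, the all-ones vector works. Otherwise, let $\bar\rho$ maximize $\sum_i\ln(1+t\rho_i)$ over the convex hull of the vectors $\rho(x^*,\pi)$. First-order optimality gives, for every $\pi$,
$$\sum_i\frac{\rho_i(x^*,\pi)}{1+t\bar\rho_i}\le\sum_i\frac{\bar\rho_i}{1+t\bar\rho_i}\le\frac mt\le2L.\tag{5}$$

Some mixture of the distributions $p_{x^*,\pi}$ has visiting probabilities $\bar\rho$. Draw $t$ independent leaves from it. Each count $c_i$ is binomial with parameters $t$ and $\bar\rho_i$, so
$$t\bar\rho_i\,\mathbb E\frac1{1+c_i}=\frac{t}{t+1}\big(1-(1-\bar\rho_i)^{t+1}\big)\le1.$$
Put $s_i=\lceil(1+t\bar\rho_i)/(1+c_i)\rceil$ and $w_i=s_i(1+c_i)$. Then $\mathbb Es_i\le3$ and
$$1+t\bar\rho_i\le w_i\le2+t\bar\rho_i+c_i.\tag{6}$$
By convexity, (4) holds for $\bar\rho$. Therefore
$$\mathbb E\sum_iw_ix_i^*\le\sum_i(2+2t\bar\rho_i)x_i^*\le m+tL\le2m.$$

Some outcome thus satisfies $\sum_is_i+\sum_iw_ix_i^*\le5m$. For this outcome $w\in\mathcal W$, and $\sum_iw_ix_i^*\le4m$ since $\sum_is_i\ge m$. The other claim follows from (5) and the left inequality in (6). ∎

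### Proof of Proposition 1

Take $w$ from Lemma 1 and $k_i=\lfloor K(w_ix_i^*)^{1/4}\rfloor+1$. Then $a_i\le x_i^*\le b_i$. Since $s^{1/4}\le(3+s)/4$, we have $\sum_ik_i\le m+7Km/4\le2Km$. The box therefore belongs to $\mathcal Q$.

Write $\omega_i=(b_i-a_i)^2/b_i$. This expression is increasing in $b_i\ge a_i$, so truncation at $\frac12$ can only decrease it. We have $k_i^4-(k_i-1)^4\le4k_i^3$ and
$$k_i^2\le2K^2\sqrt{w_ix_i^*}+2\le K^2(w_ix_i^*+2).$$
Consequently,
$$\omega_i\le\frac{16k_i^2}{K^4w_i}\le\frac{16}{K^2}\Big(x_i^*+\frac2{w_i}\Big)\le\frac{40}{K^2},$$
which proves (1).

The relative entropy between Bernoulli distributions with parameters $x_i^*$ and $b_i$ is at most $(x_i^*-b_i)^2/(b_i(1-b_i))\le2\omega_i$. The chain rule, (4), and Lemma 1 give
$$\mathrm{KL}(p_{x^*,\pi}\|p_{b,\pi})\le2\sum_i\rho_i(x^*,\pi)\,\omega_i\le\frac{32}{K^2}\Big(\frac L2+4L\Big)=\frac{144L}{K^2},$$
which is (2).

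If $k_i\ge2$, then $b_i\le16a_i\le16x_i^*$. If $k_i=1$, then $b_i\le1/(K^4w_i)$. The sum in (3) is therefore at most $2L/K^4\le1$. ∎

### Proof of Lemma 2

Let $\psi(s)=s-\varepsilon s^2/2$. We have $V(z)=u(z)\in[0,1]$ at the leaves and $V(\emptyset)=u(x,\pi)$ at the root. Hence
$$\mathbb E\,\psi(V(z))-\psi(V(\emptyset))\ge u(x^*,\pi)-u(x,\pi)-\varepsilon/2.\tag{7}$$

Write the left side as a sum of increments along the play. A move from $h$ to a child $h'$, with $D=V(h')-V(h)$, contributes
$$(1-\varepsilon V(h))D-\varepsilon D^2/2.$$
If $h$ belongs to chance or player 2, then $\mathbb E[D\mid h]=0$, and the expected increment is nonpositive.

If $h\in I_i$, put $\delta=V(h1)-V(h0)$. Then $D=(X-x_i)\delta$, where $X$ is Bernoulli with parameter $x_i^*$. All leaves below $h$ share the same value $g_i$, and $|g_i|\le|\delta|$. Thus
$$\mathbb E[D\mid h]=(x_i^*-x_i)\delta,\qquad \mathbb E[D^2\mid h]\ge x_i^*(1-x_i^*)g_i^2.$$
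The expected increment at $h$ is therefore at most $g_i(x_i^*-x_i)-\frac\varepsilon2x_i^*(1-x_i^*)g_i^2$. Sum over all nodes, weighted by their reach probabilities under $(x^*,\pi)$, and compare with (7). ∎

### Proof of Proposition 2

All expectations are over $z\sim p_{x^*,\pi}$. Put
$$P(z)=\sum_ig_i(z)(x_i^*-x_i),\qquad\Gamma(z)=\sum_ib_ig_i(z)^2.$$

*Direction of the step.* We have $u(x^*,\pi)\ge f^*>u(x,\pi)+\varepsilon$. By (3) and $|g_i|\le1$, also $\mathbb E\Gamma\le16\,\mathbb E\sum_ix_i^*g_i^2+1$. Lemma 2 and $x_i^*\le\frac12$ now give
$$\mathbb EP\ge\frac\varepsilon2+\frac\varepsilon{64}(\mathbb E\Gamma-1)\ge\frac\varepsilon4+\frac\varepsilon{64}\mathbb E\Gamma.\tag{8}$$

*Gain in the potential.* Let $A(y)=B-\|y-x^*\|^2$, which lies in $[B/2,B]$ on $Q$. Let $x'$ be the successor after clipping but before rounding, and let $\Delta=A(x')-A(x)$. Clipping moves no coordinate away from $x^*$ or from $x$. Therefore
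$$\Delta\ge2\eta P-\eta^2\Gamma,\qquad\|x'-x\|\le\eta\sqrt\Gamma.$$
Moreover,
$$|\Delta|\le\|x'-x\|\,\big(\|x-x^*\|+\|x'-x^*\|\big)\le\eta\sqrt{2B\Gamma},$$
so $\Delta^2/A(x)\le4\eta^2\Gamma$. Apply $\ln(1+s)\ge s-s^2$, valid for $s\ge-\frac12$, to $s=\Delta/A(x)$. This yields
$$\ln\frac{A(x')}{A(x)}\ge\frac{2\eta P-5\eta^2\Gamma}{A(x)}.$$
Take expectations and use (8). The terms containing $\mathbb E\Gamma$ cancel because $\eta=\varepsilon/160$. Since $\Phi=(A/B)^m$,
$$\mathbb E\ln\frac{\Phi(x')}{\Phi(x)}\ge\frac{m\varepsilon^2}{320B}=\frac{\varepsilon^2K^2}{25600}\ge3\kappa.$$

*Rounding.* Coordinate $i$ moves by at most $(b_i-a_i)/(2T)$ within $[a_i,b_i]$. Hence $A$ changes by at most $\sum_i(b_i-a_i)^2/(Tb_i)\le B/(2T)$. As $A\ge B/2$, the value of $\ln\Phi$ changes by at most $m/T\le\kappa$. Thus $\mathbb E\ln\Phi(x^z)\ge\ln\Phi(x)+2\kappa$.

*Change of measure.* Since $0<b_i<1$, the support of $p_{b,\pi}$ contains that of $p_{x^*,\pi}$. Jensen's inequality gives
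$$\ln\sum_zp_{b,\pi}(z)\Phi(x^z)\ge\mathbb E\ln\Phi(x^z)-\mathrm{KL}(p_{x^*,\pi}\|p_{b,\pi}).$$
We have $K^4\ge64^4L/\varepsilon^2>144\cdot10^5L/\varepsilon^2$. By (2), the relative entropy is therefore at most $\kappa$, and the claim follows. ∎

### Proof of Theorem 1

Consider a labeling for which a maxmin strategy $x^*$ lies in $[0,\frac12]^m$, and a box that fits $x^*$. Suppose that no strategy recorded for this box is $\varepsilon$-maxmin.

Initially $\int\Phi\,d\mu\ge2^{-m}$. By Proposition 2, branching multiplies this integral by at least $e^\kappa$. Recombination preserves it, and rounding weights up cannot decrease it. After $T$ rounds,
$$\int\Phi\,d\mu\ge2^{-m}e^{m+1}>2.$$
On the other hand, branching and recombination preserve total mass, and line 9 adds at most $1/T$ per round. The final mass is at most 2 and $\Phi\le1$, a contradiction. The output is therefore $\varepsilon$-maxmin.

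The number of best responses is at most $2^m(350K)^mMT$. Here $K\le65(\sqrt L/\varepsilon)^{1/2}$, $M\le8^m$, and $T=O(m/\varepsilon)$, which gives the stated bound.

Both points and weights are rounded in every round, so all numbers have $\mathrm{poly}(|G|,\log(1/\varepsilon))$ bits before each recombination. The values $V(h)$ take one pass through the tree. Each recombination has $M$ equations and at most $MN$ variables, and costs $2^{O(m)}\mathrm{poly}(|G|,\log(1/\varepsilon))$ bit operations. Enlarging $C$ absorbs the factor $2^{O(m)}$. The claim for A-loss recall follows from Section 2.1. ∎

### Proof of Theorem 2

We need a bounded payoff that detects many small biases together.

**Lemma 3.** *Let $S$ be a sum of $n$ independent $\pm1$ variables with means $\theta_1,\dots,\theta_n$. Let $R=2\lceil\sqrt n\rceil+1$, and let $\phi_n(s)$ be $s/R$ clipped to $[-1,1]$. Then $|\mathbb E\phi_n(S)|\le\sum_j|\theta_j|$. If all $\theta_j\ge0$, then*
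$$\mathbb E\phi_n(S)\ge\tfrac1{10}\min\Big\{1,\ \sum_j\theta_j/\sqrt n\Big\}.$$

*Proof.* The function $F(\theta)=\mathbb E\phi_n(S)$ is multilinear and $F(0)=0$. If $S_{-j}$ omits the $j$-th summand, then
$$\partial_jF=\tfrac12\,\mathbb E[\phi_n(S_{-j}+1)-\phi_n(S_{-j}-1)]\in[0,1/R].$$
This proves the first claim and shows that $F$ is monotone.

For the second claim, scale $\theta$ down if necessary so that its sum is $\min\{\sum_j\theta_j,\sqrt n\}$. On the segment from $0$ to $\theta$ we have $\mathbb ES_{-j}^2\le2n$. By Markov's inequality, $|S_{-j}|\le R-1$ with probability at least $\frac12$. Hence $\partial_jF\ge1/(2R)\ge1/(10\sqrt n)$ on the segment, and integration finishes the proof. ∎

Fix $k$ and a $k$-CNF formula with $\nu$ variables, where $\nu$ is large. We may assume that every variable occurs and that the clauses are distinct, nonempty, and not tautologies. Implicit constants may depend on $k,\gamma,\alpha$. Put
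$$r=\lceil3/\gamma\rceil,\qquad\ell=\lfloor\tfrac12\log\nu\rfloor,\qquad n=\lceil\ell/\log\ell\rceil.$$
Let $q$ be the largest integer with
$$72\,r^5\sqrt k\,q^2\le\sqrt n\,\ell^\alpha.\tag{9}$$
Then $q^2=\ell^{1/2+\alpha-o(1)}$, which tends to infinity. Finally, let $\zeta=1/(100knqr\ell^\alpha)$.

*Groups.* A group consists of $r$ binary information sets. View their actions as independent signs $X_1,\dots,X_r$, whose means $\xi_j\in[-1,1]$ are chosen by player 1. For $c\in[-1,1]^{r-1}$, put $c_r=-\sum_{j<r}c_j$ and
$$Y_c=-\frac1{9r^2}\sum_{j\ne j'}(X_j-c_j)(X_{j'}-c_{j'}),$$
where the sum is over ordered pairs. Since $\sum_j|X_j-c_j|\le3r$, we have $|Y_c|\le1$. With $\delta_j=\xi_j-c_j$, independence gives $\mathbb EY_c=-\frac1{9r^2}\sum_{j\ne j'}\delta_j\delta_{j'}$. This has two consequences.

- **(a)** If $\sum_j\xi_j=0$, then $\sum_j\delta_j=0$, and so $\mathbb EY_c=\frac1{9r^2}\sum_j\delta_j^2$.
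- **(b)** If $|\delta_j|\le\zeta$ for all $j<r$, then $|\mathbb EY_c|\le\zeta$, whatever $\xi_r$ is. Indeed, every pair has an index below $r$, and $\sum_j|\delta_j|\le3r$.

*Blocks.* Define the alphabets
$$\Sigma=\Big\{0,\frac1{qr},\dots,\frac{q-1}{qr}\Big\}^{r-1}\ \subseteq\ \Lambda=(\zeta\mathbb Z\cap[-1,1])^{r-1}.$$
Choose greedily a code $\mathcal D\subseteq\Sigma^n$ with pairwise Hamming distances greater than $n/r$ (the Gilbert–Varshamov construction). Each chosen word excludes at most $2^n|\Sigma|^{n/r}$ words, so $|\mathcal D|\ge2^{-n}q^{(r-2)n}$. As $q\ge4$, the number $\beta=\lfloor\log|\mathcal D|\rfloor$ satisfies
$$(r-3)\,n\log q\le\beta\le rn\log q.$$

Split the Boolean variables into $\lceil\nu/\beta\rceil$ blocks of size at most $\beta$. For each block, fix a surjection from $\mathcal D$ onto its assignments and give player 1 a separate set of $n$ groups. Then $m=rn\lceil\nu/\beta\rceil$, and
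$$m\ge\frac{\nu}{\log q}\ge\sqrt\nu,\qquad m\log q\le\frac{\nu}{1-\gamma}+o(\nu).\tag{10}$$

To *decode* a word in $\Lambda^n$, replace each symbol by a nearest element of $\Sigma$ in Euclidean distance. Then take a nearest codeword in Hamming distance. Ties are broken by a fixed rule.

Suppose a word does not decode to $\sigma\in\mathcal D$. After the first step it differs from $\sigma$ in at least $n/(2r)$ positions. At each of these positions, the original symbol has Euclidean distance at least $1/(2qr)$ from the symbol of $\sigma$.

*The game.* A *test* consists of a clause and one word of $\Lambda^n$ for each block that the clause touches, such that the decoded assignment falsifies the clause. Play proceeds as follows.

1. Player 2 chooses a test, which player 1 does not observe.
2. Player 1 acts once at each information set of the touched blocks, in a fixed order. These blocks contain $n'\le kn$ groups.
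3. For each of these groups, chance independently draws a sign with mean $Y_c$, where $c$ is the test's symbol for the group.
4. If $S$ is the sum of the signs drawn by chance, the utility is $(1+\phi_{n'}(S))/2$.

There is no absentmindedness. The groups are disjoint, so for a fixed test and strategy the signs drawn by chance are independent, with means $\mathbb EY_c$.

We have $|\Lambda|=\ell^{O(1)}$ and $n\log\ell=O(\ell)$, so $|\Lambda|^n=\nu^{O(1)}$. There are at most $(2\nu+1)^k|\Lambda|^{kn}$ tests, each with at most $2^{kn(r+1)}$ leaves. The code and the game can therefore be built in polynomial time.

Codewords decode to themselves, so every clause has a test and every information set occurs in the tree. Hence $N\ge m\ge\sqrt\nu$. It follows that $\ell\le\log N=O(\ell)$ and $\varepsilon\le\ell^{-\alpha}/100$.

*Satisfiable formulas.* Choose codewords representing a satisfying assignment. In every group, use the codeword's symbol as $(\xi_1,\dots,\xi_{r-1})$ and set $\xi_r=-\sum_{j<r}\xi_j\in[-1,0]$.

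Consider any test. By (a), all means $\mathbb EY_c$ are nonnegative. The test falsifies its clause, so in some block its word does not decode to the codeword being played. By the decoding property, (a), and (9), the means sum to at least
$$\frac n{2r}\cdot\frac1{4q^2r^2}\cdot\frac1{9r^2}=\frac{n}{72r^5q^2}\ge\sqrt{kn}\,\ell^{-\alpha}.$$
Lemma 3 gives $f^*\ge\frac12+\ell^{-\alpha}/20$.

*Unsatisfiable formulas.* Take any strategy. Round the first $r-1$ means of every group to an element of $\Lambda$, and decode all blocks. The resulting assignment falsifies some clause. That clause and the rounded words of its blocks form a test. By (b) and Lemma 3, this test has $\mathbb E\phi_{n'}(S)\le kn\zeta\le\ell^{-\alpha}/100$. Hence $f^*\le\frac12+\ell^{-\alpha}/200$.

*Deciding satisfiability.* Run the assumed algorithm and round its output probabilities to multiples of $\varepsilon/m$. This changes $f$ by at most $\varepsilon$. Evaluate $f$ in polynomial time by going through the tests. The result is at least $\frac12+0.03\,\ell^{-\alpha}$ for a satisfiable formula and at most $\frac12+0.005\,\ell^{-\alpha}$ otherwise.

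Finally, $\sqrt{\log N}/\varepsilon=\Theta(\ell^{1/2+\alpha})=q^{2+o(1)}$. By (10), the total time is
$$2^{(1-2\gamma+o(1))\,m\log q}\,\nu^{O(1)}\le2^{\left(\frac{1-2\gamma}{1-\gamma}+o(1)\right)\nu}=O\big(2^{(1-\gamma)\nu}\big),$$
because $1-2\gamma<(1-\gamma)^2$. This holds for every $k$. ∎
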